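# On Systems of Generalized Vector Quasi-Equilibrium Problems with Lower Semicontinuous Maps beyond the Metrizable Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Lee and Yang solved four types of systems of generalized vector quasi-equilibrium problems for maps with open lower sections. We keep their convexity assumptions and their form of coercivity, and replace open lower sections by a local inclusion condition. The condition admits lower semicontinuous maps with closed convex values in a fragmentable Corson compact convex subset of a locally convex space. Every weakly compact convex subset of a Banach space, in its weak topology, is such a set. These maps need not have continuous or upper semicontinuous selections, even locally. We prove that every lower semicontinuous self-map of such a set with nonempty closed convex values has a fixed point. This fails for the cube $[0,1]^{\mathfrak c}$ and for a certain Corson compact convex set. Thus the metrizability assumed in earlier results can be weakened, but not omitted. We apply the results to the generalized Debreu type equilibrium problem.

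**Key words:** Corson compact set, fixed point, fragmentability, lower semicontinuous map, system of generalized vector quasi-equilibrium problems, weakly compact set

## 1. Introduction and Formulations

Systems of vector quasi-equilibrium problems were introduced by Ansari, Chan and Yang [1]. Peng, Lee and Yang [2] formulated four set-valued versions and solved them with the maximal element theorem of Deguire, Tan and Yuan [3]. Further systems of this kind, also in spaces without linear structure, are treated in [4, 5]. This paper concerns the continuity assumptions of [2].

All vector spaces are real. We write $\operatorname{co}A$, $\overline{\operatorname{co}}A$ and $\operatorname{int}A$ for the convex hull, closed convex hull and interior of $A$. Lower and upper semicontinuous are abbreviated to l.s.c. and u.s.c.

Let $I$ be a nonempty index set. For $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of Hausdorff topological vector spaces $E_i$ and $F_i$, and let $Z_i$ be a topological vector space. Put
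$$X=\prod_{i\in I}X_i,\qquad Y=\prod_{i\in I}Y_i,\qquad \Omega=X\times Y,$$
and write points of $\Omega$ as $\omega=(x,y)$. The data are maps $C_i:X\to2^{Z_i}$, $\Psi_i:\Omega\times X_i\to2^{Z_i}$, $D_i:\Omega\to2^{X_i}$ and $T_i:\Omega\to2^{Y_i}$. In [2], $D_i$ and $T_i$ depend on $x$ only. Let
$$W_i=\{\omega\in\Omega: x_i\in D_i(\omega),\ y_i\in T_i(\omega)\}.$$
Each of the four problems asks for $\omega\in\bigcap_iW_i$ such that the corresponding relation holds for all $i\in I$ and all $z_i\in D_i(\omega)$:

(I) (WI-SGVQEP) $\ \Psi_i(\omega,z_i)\subseteq Z_i\setminus(-\operatorname{int}C_i(x))$;

(II) (WII-SGVQEP) $\ \Psi_i(\omega,z_i)\not\subseteq-\operatorname{int}C_i(x)$;

(III) (SI-SGVQEP) $\ \Psi_i(\omega,z_i)\subseteq C_i(x)$;

(IV) (SII-SGVQEP) $\ \Psi_i(\omega,z_i)\cap C_i(x)\ne\emptyset$.

Let $P_i(\omega)$ be the set of $z_i\in X_i$ for which the chosen relation fails. The problem is then to find $\omega$ with
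$$\omega\in W_i\quad\text{and}\quad D_i(\omega)\cap P_i(\omega)=\emptyset\qquad\text{for all }i\in I.\tag{1}$$
We study (1) for arbitrary maps $P_i:\Omega\to2^{X_i}$, which treats the four types together. The partial diagonal quasiconvexity of the matching type in [2, Definition 2.1] says exactly that $x_i\notin\operatorname{co}P_i(\omega)$ for all $\omega$.

Theorem 3.1 of [2] assumes that $W_i$ is closed and that $D_i$, $T_i$ and $P_i$ have open lower sections. This is more restrictive than it looks.

*Remark 1.1.* Under these assumptions, fix $x_i$ and $y$. The set of $(x_j)_{j\ne i}$ for which $(x,y)\in W_i$ is open and closed in the connected set $\prod_{j\ne i}X_j$. Hence feasibility for the index $i$ does not depend on the other coordinates of $x$.

Two ways of relaxing open lower sections are known.

(a) One may ask for local u.s.c. selections with closed convex values. This is the continuous inclusion property of He and Yannelis [6, 7].

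(b) One may ask for lower semicontinuity. Finite-dimensional results are given by Cubiotti [8] and by Cotrina, Hantoute and Svensson [9], and Gourdel [10] combines l.s.c. and u.s.c. maps. Castellani and Giuli [11] work in separable Banach spaces. Wu [12] proves fixed point and equilibrium theorems in locally convex spaces for l.s.c. maps with values in compact *metrizable* sets.

Metrizability enters (b) through Michael's selection theorems [13]. Approximation arguments such as those of [14] avoid it, but need a closed graph to pass to the limit. Corson and Lindenstrauss [15] obtain selections with nonmetrizable range under restrictions on the domain. On the unit ball of a nonseparable Hilbert space with its weak topology, however, selections need not exist (Example 3.1).

Our main result, Theorem 3.1, contains Theorems 3.1–3.4 of [2]. It allows local selections of type (a). It also allows l.s.c. local selections with closed convex values in a fragmentable Corson compact convex set that embeds affinely in a locally convex space. Theorem 3.4 shows that fragmentability cannot be omitted, and in particular that Wu's theorem is false without metrizability. To our knowledge, both the positive result for nonmetrizable weakly compact sets and the negative result are new.

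Section 2 contains the definitions and a lemma that takes the place of a selection theorem. Section 3 contains the existence results and the counterexamples. Section 4 treats the generalized Debreu type problem.

## 2. Preliminaries

A map $G$ is l.s.c. if $\{\omega:G(\omega)\cap V\ne\emptyset\}$ is open for every open $V$. It is u.s.c. if $\{\omega:G(\omega)\subseteq V\}$ is open for every open $V$. It has open lower sections if $G^{-1}(z)=\{\omega:z\in G(\omega)\}$ is open for every $z$. Lower semicontinuity is preserved by closures, by convex hulls, by products of nonempty-valued maps, and by intersection with a map whose graph is open.

**DEFINITION 2.1.** A nonempty compact convex subset $R$ of a Hausdorff topological vector space is *embeddable* if it is affinely homeomorphic to a subset of a Hausdorff locally convex space. An embeddable set is *tame* if it has the following two properties.

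(i) $R$ is *Corson compact*: for some set $\Gamma$, it is homeomorphic to a subset of $\mathbb R^\Gamma$ whose points have countable supports.

(ii) $R$ is *fragmentable*: there is a complete metric $d$ on $R$, with topology at least as fine as the given one, such that every nonempty subset of $R$ has nonempty relatively open subsets of arbitrarily small $d$-diameter.

Here and below, topological terms refer to the given topology, not to $d$. By Ribarska [16], (ii) is equivalent for compact spaces to the usual definition of fragmentability.

*Remark 2.1.* Points, polytopes and all metrizable embeddable sets are tame. So is every nonempty weakly compact convex subset of a Banach space, with the weak topology. Indeed, it embeds in some $c_0(\Gamma)$ with the pointwise topology [17], and it is fragmented by the norm [18].

Nonempty closed convex subsets of tame sets are tame. Finite and countable products of tame sets are also tame. For (ii), use the metric $\sup_k\min\{d_k,1/k\}$ and shrink a given set successively in finitely many coordinates.

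**DEFINITION 2.2.** Let $V$ be a convex subset of a Hausdorff topological vector space. A map $G:\Omega\to2^V$ has the *semicontinuous inclusion property* (SIP) at $\omega$ if there are an open neighbourhood $O$ of $\omega$, an embeddable set $R\subseteq V$, and a map $g:O\to2^R$ with nonempty closed convex values, such that $g\subseteq G$ on $O$ and one of the following holds:

(U) $g$ is u.s.c.;

(L) $g$ is l.s.c. and $R$ is tame.

Alternative (U) is taken from [6, 7]. A map with open lower sections has the SIP wherever it is nonempty, since $g$ can be a constant point.

We use two classical results.

**LEMMA 2.1** (Michael [13]). *An l.s.c. map from a compact Hausdorff space to the nonempty closed convex subsets of a metrizable embeddable set has a continuous selection.*

Michael's theorem for Banach spaces applies here, because such a set embeds affinely in $\ell_2$.

**LEMMA 2.2** (Fan [19], Glicksberg [20]). *A u.s.c. self-map of an embeddable set with nonempty closed convex values has a fixed point.*

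The next lemma is the main tool. The function $f$ it produces is in general not a selection of $G$, but it can stand in for $G$ in a given coincidence problem.

**LEMMA 2.3.** *Let $\Lambda$ be a compact Hausdorff space, $\Sigma\subseteq\Lambda$ a closed set, $R$ a tame set and $\pi:\Lambda\to R$ a continuous function. Let $G:\Lambda\to2^R$ be l.s.c. with nonempty closed convex values. Then there is a continuous $f:\Lambda\to R$ with the following property: if $\pi(\sigma)=f(\sigma)$ for some $\sigma\in\Sigma$, then $\pi(\sigma')\in G(\sigma')$ for some $\sigma'\in\Sigma$.*

*Proof.* Regard $R$ as a topological subspace of $\mathbb R^\Gamma$ consisting of countably supported points. Convex combinations in $R$ keep their original meaning. Let $d$ be as in Definition 2.1.

For each $n\ge1$, define a decreasing transfinite sequence of closed sets $R^n_\alpha$. Start with $R^n_0=R$. At a successor step, remove a nonempty relatively open subset of diameter less than $1/n$, unless the set is already empty. At limit ordinals, take intersections. There is an ordinal $\lambda$ with $R^n_\lambda=\emptyset$ for all $n$, and
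$$\operatorname{diam}(R^n_\alpha\setminus R^n_{\alpha+1})<1/n\qquad(\alpha<\lambda).\tag{2}$$

Let $\theta$ be a sufficiently large regular cardinal. Take a countable elementary submodel $\mathcal M$ of $H(\theta)$ that contains all the objects above and the midpoint operation of $R$. We use only the following standard facts [21]:

- objects defined from members of $\mathcal M$ belong to $\mathcal M$;
- a nonempty set belonging to $\mathcal M$ has an element in $\mathcal M$;
- a countable set belonging to $\mathcal M$ is a subset of $\mathcal M$.

*Step 1: an affine retraction onto a metrizable set.* The construction in this step is standard for Corson compacta; see Bandlow [22]. Put $\Gamma_0=\Gamma\cap\mathcal M$. Let $r:\mathbb R^\Gamma\to\mathbb R^\Gamma$ replace the coordinates outside $\Gamma_0$ by zero. The support of a point of $R\cap\mathcal M$ is a countable member of $\mathcal M$, so $r$ fixes that point.

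A *box* is a subset of $R$ defined by strict rational bounds on finitely many coordinates in $\Gamma_0$. Every box belongs to $\mathcal M$.

Let $F\in\mathcal M$ be a closed subset of a finite power of $R$, and let $(z_1,\dots,z_k)\in F$. Every product of boxes containing this point meets $F$, so it meets $F$ in a point of $\mathcal M$. The components of that point are supported in $\Gamma_0$. Since $F$ is compact, it follows that $(rz_1,\dots,rz_k)\in F$.

Applying this to $R$ and to the graph of the midpoint operation, we see that $r(R)\subseteq R$ and that $r$ preserves midpoints. Being continuous, $r$ is affine on $R$. Thus $R_0=r(R)$ is compact and convex. It is metrizable because $\Gamma_0$ is countable, and the traces of boxes form a base for it.

*Step 2: a metrizable quotient of $\Lambda$ and a section.* Let $\mathcal F$ be the countable set of continuous real functions on $\Lambda$ that belong to $\mathcal M$. Define
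$$q(\sigma)=(h(\sigma))_{h\in\mathcal F},\qquad \Xi=q(\Lambda)\subseteq\mathbb R^{\mathcal F}.$$
Let $\mathcal L$ be the family of closed subsets of $\Lambda$ that belong to $\mathcal M$. It is stable under finite intersections.

Each fibre $\Phi$ of $q$ is an intersection of sets $\{a\le h\le b\}\in\mathcal L$, with $h\in\mathcal F$ and $a,b$ rational. By compactness,
$$\text{if }L\in\mathcal L\text{ misses }\Phi,\text{ then some }L'\in\mathcal L\text{ contains }\Phi\text{ and misses }L.\tag{3}$$

If $L_1,L_2\in\mathcal L$ both meet $\Phi$, then so does $L_1\cap L_2$. Otherwise (3) gives $L'\supseteq\Phi$ in $\mathcal L$ such that $L'\cap L_1$ and $L_2$ are disjoint. These two sets are separated by a Urysohn function, which can be chosen in $\mathcal M$. That function is not constant on $\Phi$, a contradiction.

By compactness, each fibre $q^{-1}(\xi)$ therefore contains a point $s(\xi)$ lying in every member of $\mathcal L$ that meets the fibre. In other words,
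$$s^{-1}(L)=q(L)\qquad(L\in\mathcal L).\tag{4}$$

*Step 3: invariance of values.* Let $H\in\mathcal M$ be an l.s.c. map from $\Lambda$ to the closed subsets of $R$, and let $\sigma\in s(\Xi)$. We claim that
$$r(H(\sigma))\subseteq H(\sigma).\tag{5}$$

First let $O\in\mathcal M$ be an open subset of $R$ meeting $H(\sigma)$, and let $n\ge1$. We find an ordinal $\alpha\in\mathcal M$, $\alpha<\lambda$, with
$$\emptyset\ne H(\sigma)\cap(O\setminus R^n_{\alpha+1})\subseteq R^n_\alpha\setminus R^n_{\alpha+1}.\tag{6}$$
Put
$$L_\alpha=\{\tau\in\Lambda:H(\tau)\cap O\subseteq R^n_\alpha\}\qquad(\alpha\le\lambda).$$
These sets are closed because $H$ is l.s.c. They decrease, they are intersections of their predecessors at limit ordinals, and the whole sequence belongs to $\mathcal M$. Also $L_0=\Lambda$ and $\sigma\notin L_\lambda$.

Let $\beta$ be the least ordinal *in $\mathcal M$* with $\sigma\notin L_\beta$. By (4), $L_\beta$ misses the fibre of $\sigma$. By (3), some $L'\in\mathcal L$ contains $\sigma$ and misses $L_\beta$.

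The least ordinal $\beta'$ with $L'\cap L_{\beta'}=\emptyset$ belongs to $\mathcal M$. It is not zero, and by compactness it is not a limit ordinal. Hence $\beta'=\alpha+1\le\beta$ with $\alpha\in\mathcal M$. The minimality of $\beta$ gives $\sigma\in L_\alpha$, while $\sigma\in L'$ gives $\sigma\notin L_{\alpha+1}$. This proves (6).

Now let $z\in H(\sigma)$, and let $O_0$ be a box containing $z$. Applying (6) for $n=1,2,\dots$ gives ordinals $\alpha_n\in\mathcal M$ and open sets $O_n=O_{n-1}\setminus R^n_{\alpha_n+1}\in\mathcal M$ such that
$$\emptyset\ne H(\sigma)\cap O_n\subseteq S_n:=R^n_{\alpha_n}\setminus R^n_{\alpha_n+1}.$$
Choose $z_n\in H(\sigma)\cap O_n$. Since $S_n\in\mathcal M$, we can also choose $z_n'\in S_n\cap\mathcal M\subseteq R_0$.

We have $z_m\in S_n$ for $m\ge n$. By (2), both sequences are $d$-Cauchy and have the same $d$-limit. They also converge to it in the given topology, so the limit lies in $H(\sigma)\cap R_0\cap\overline{O_0}$. As $O_0$ varies, the sets $R_0\cap\overline{O_0}$ form a neighbourhood base at $r(z)$ in $R_0$. Since $H(\sigma)$ is closed, $r(z)\in H(\sigma)$. This proves (5).

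*Step 4: the function $f$.* Define $G_0:\Xi\to2^{R_0}$ by $G_0(\xi)=r(G(s(\xi)))$. Its values are nonempty, compact and convex. For a box $O$, the set $L=\{\tau:G(\tau)\cap O=\emptyset\}$ belongs to $\mathcal L$. By (4),
$$\{\xi:G_0(\xi)\cap O=\emptyset\}=s^{-1}(L)=q(L),$$
which is closed. Hence $G_0$ is l.s.c. By Lemma 2.1 it has a continuous selection $f_0$. Put $f=f_0\circ q$.

Suppose that $\sigma\in\Sigma$ and $\pi(\sigma)=f(\sigma)$, and put $\sigma'=s(q(\sigma))$. Since $\Sigma\in\mathcal L$, (4) gives $\sigma'\in\Sigma$. The coordinates of $\pi$ indexed by $\Gamma_0$ belong to $\mathcal F$, so
$$r(\pi(\sigma'))=r(\pi(\sigma))=f(\sigma).$$
Using (5) first for $H=\{\pi(\cdot)\}$ and then for $H=G$, we obtain
$$\pi(\sigma')=r(\pi(\sigma'))=f(\sigma)\in r(G(\sigma'))\subseteq G(\sigma').\qquad\square$$

**LEMMA 2.4.** *Let $R_1,\dots,R_m$ be embeddable sets, let $\Lambda=\prod_jR_j$, and let $G_j:\Lambda\to2^{R_j}$ have nonempty closed convex values. Suppose, for each $j$, that either $G_j$ is u.s.c., or $G_j$ is l.s.c. and $R_j$ is tame. Then there is $\sigma\in\Lambda$ with $\sigma_j\in G_j(\sigma)$ for all $j$.*

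*Proof.* Let $J$ be the set of indices for which $G_j$ is not u.s.c. If $J$ is empty, use Lemma 2.2. Otherwise let $\pi$ be the projection onto the tame set $R=\prod_{j\in J}R_j$, and let $G=\prod_{j\in J}G_j$. The set
$$\Sigma=\{\sigma:\sigma_j\in G_j(\sigma)\text{ for all }j\notin J\}$$
is closed. Take $f$ from Lemma 2.3. By Lemma 2.2, the map $\sigma\mapsto\{f(\sigma)\}\times\prod_{j\notin J}G_j(\sigma)$ has a fixed point. This point lies in $\Sigma$ and satisfies $\pi(\sigma)=f(\sigma)$. The point $\sigma'$ of Lemma 2.3 is then the required one. □

## 3. Existence Results

As in the proof of [2, Theorem 3.1], which uses a device going back at least to Yannelis and Prabhakar [23], put
$$Q_i(\omega)=\begin{cases}D_i(\omega)\cap\operatorname{co}P_i(\omega),&\omega\in W_i,\\ D_i(\omega),&\omega\notin W_i.\end{cases}$$

**THEOREM 3.1.** *Let $I$ be any index set. For each $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of Hausdorff topological vector spaces, and let $D_i$ and $T_i$ have nonempty convex values. Let $N\subseteq\Omega$ be compact, and let $B_i\subseteq X_i$ and $A_i\subseteq Y_i$ be nonempty, compact and convex. Assume that*

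(i) *$x_i\notin\operatorname{co}P_i(\omega)$ for all $i\in I$ and $\omega\in W_i$;*

(ii) *if $\omega\in N$ does not solve (1), then for some $i$ both $Q_i$ and $T_i$ have the SIP at $\omega$;*

(iii) *if $\omega\in\Omega\setminus N$ does not solve (1), then for some $i$ both $Q_i(\cdot)\cap B_i$ and $T_i(\cdot)\cap A_i$ have the SIP at $\omega$.*

*Then (1) has a solution. In particular, this applies to each of the problems (I)–(IV).*

*Proof.* Suppose that there is no solution. By (ii), $N$ is covered by finitely many open sets $O_k$, each with an index $i_k$ and maps
$$g_k:O_k\to2^{R_k},\qquad g_k':O_k\to2^{R_k'}$$
as in Definition 2.2, where $g_k\subseteq Q_{i_k}$ and $g_k'\subseteq T_{i_k}$. Put
$$L_i=\operatorname{co}\Big(B_i\cup\bigcup_{i_k=i}R_k\Big)\times\operatorname{co}\Big(A_i\cup\bigcup_{i_k=i}R_k'\Big).$$
Each $L_i$ is compact and convex, so $L=\prod_iL_i$ is a compact subset of $\Omega$.

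The part of $L$ not yet covered is compact and misses $N$. Cover it by finitely many further sets $O_k$, with indices and maps supplied by (iii). For these $k$, replace $R_k$ by $R_k\cap B_{i_k}$ and $R_k'$ by $R_k'\cap A_{i_k}$. We now have a cover $O_1,\dots,O_m$ of $L$, with $R_k\times R_k'\subseteq L_{i_k}$ for all $k$.

Let $\psi_1,\dots,\psi_m$ be a continuous partition of unity on $L$ with $\operatorname{supp}\psi_k\subseteq O_k$. Define $\tilde g_k:L\to2^{R_k}$ as follows. It equals $g_k$ on the closed set $\operatorname{supp}\psi_k$ in case (L), and on the open set $\{\psi_k>0\}$ in case (U). Elsewhere it equals $R_k$. Then $\tilde g_k$ is l.s.c. in case (L) and u.s.c. in case (U). Define $\tilde g_k'$ in the same way.

Consider the polytope
$$\Delta=\Big\{t\in[0,1]^m:\sum_{i_k=i}t_k\le1\text{ for all }i\Big\}$$
and the continuous function $\tau:L\to\Delta$ given by
$$\tau_k(\omega)=\frac{\psi_k(\omega)}{\max_i\sum_{i_l=i}\psi_l(\omega)}.$$
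Fix points $b_i\in B_i\times A_i$, and put $\Lambda=\Delta\times\prod_k(R_k\times R_k')$. Define a continuous function $p:\Lambda\to L$ by
$$p(t,z)_i=\sum_{i_k=i}t_kz_k+\Big(1-\sum_{i_k=i}t_k\Big)b_i,\qquad z_k\in R_k\times R_k'.$$

Apply Lemma 2.4 to the maps $\{\tau\circ p\}$, $\tilde g_k\circ p$ and $\tilde g_k'\circ p$. We obtain $(t,z)\in\Lambda$ such that, with $\omega=p(t,z)$,
$$t=\tau(\omega),\qquad z_k\in\tilde g_k(\omega)\times\tilde g_k'(\omega)\quad(k=1,\dots,m).$$
By the definition of $\tau$, there is an index $i$ with $\sum_{i_k=i}t_k=1$. If $i_k=i$ and $t_k>0$, then $\psi_k(\omega)>0$, so $z_k\in Q_i(\omega)\times T_i(\omega)$. This set is convex, and therefore
$$(x_i,y_i)\in Q_i(\omega)\times T_i(\omega).$$
Since $Q_i\subseteq D_i$, we get $\omega\in W_i$. But then $x_i\in\operatorname{co}P_i(\omega)$, contrary to (i). □

*Remark 3.1.* Theorem 3.1 contains Theorems 3.1–3.4 of [2]. Under their hypotheses, $\operatorname{co}P_i$ has open lower sections. So does $Q_i$, because
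$$Q_i^{-1}(z)=D_i^{-1}(z)\cap\big[(\operatorname{co}P_i)^{-1}(z)\cup(\Omega\setminus W_i)\big].$$
At a point that is not a solution, some $Q_i$ is nonempty, which gives (ii). Take for our $N$ the compact set $N\times K$ of [2]. Outside it, the coercivity condition of [2] provides, for some $i$, points of $Q_i(\omega)\cap B_i$ and $T_i(\omega)\cap A_i$. This gives (iii).

*Remark 3.2.* If only (U) is used, or if (L) is used only with metrizable sets $R$, the theorem follows by known methods from Lemmas 2.1 and 2.2. The new case is (L) with nonmetrizable $R$.

The next two theorems have hypotheses stated directly on the data.

**THEOREM 3.2.** *Let $I$ be any index set. For each $i\in I$, let $E_i$ and $F_i$ be locally convex, $X_i$ tame and $Y_i$ compact. Let $D_i$ and $T_i$ have nonempty closed convex values. Assume for each $i$ that*

(i) *$D_i$ is l.s.c.;*

(ii) *one of the following holds:*

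- (a) *the graph of $P_i$ is open in $\Omega\times X_i$, and $x_i\notin\operatorname{co}P_i(\omega)$ for all $\omega$;*
- (b) *$D_i\cap P_i$ is l.s.c., and $x_i\notin\overline{\operatorname{co}}(D_i(\omega)\cap P_i(\omega))$ for all $\omega$;*

(iii) *either $T_i$ is u.s.c., or $T_i$ is l.s.c. and $Y_i$ is tame;*

(iv) *$W_i$ is closed.*

*Then (1) has a solution.*

*Proof.* In case (b), replace $P_i$ by the l.s.c. map $\overline{\operatorname{co}}(D_i\cap P_i)\subseteq D_i$. This does not change the solutions. Condition (i) of Theorem 3.1 now holds for all $i$.

Take $N=\Omega$. Each $T_i$ has the SIP everywhere. Let $\omega$ be a point that is not a solution. If $\omega\notin W_i$ for some $i$, then $Q_i=D_i$ near $\omega$, so $Q_i$ has the SIP at $\omega$.

Otherwise there are $i$ and $z\in D_i(\omega)\cap P_i(\omega)$. In case (b), the new $P_i$ is nonempty near $\omega$ and serves as the map $g$ of Definition 2.2 for $Q_i$. In case (a), choose an open neighbourhood $O$ of $\omega$ and an open convex neighbourhood $V$ of $z$ such that
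$$\overline V\cap X_i\subseteq P_i(\omega'),\qquad D_i(\omega')\cap V\ne\emptyset\qquad(\omega'\in O).$$
Then $g(\omega')=\overline{D_i(\omega')\cap V}$ is l.s.c. on $O$, has nonempty closed convex values in $X_i$, and is contained in $Q_i$. Hence Theorem 3.1 applies. □

For countable systems, no closedness of the graphs of the $T_i$ is needed.

**THEOREM 3.3.** *Let $I$ be countable, and let all $X_i$ and $Y_i$ be tame subsets of locally convex spaces. Let $D_i$ and $T_i$ be l.s.c. with nonempty closed convex values. Assume for each $i$ that $\{\omega:x_i\in D_i(\omega)\}$ is closed and that condition (ii) of Theorem 3.2 holds. Then (1) has a solution.*

*Proof.* In both cases of (ii), the map $D_i\cap P_i$ is l.s.c. Hence
$$\Sigma=\{\omega:x_i\in D_i(\omega)\text{ and }D_i(\omega)\cap P_i(\omega)=\emptyset\text{ for all }i\}$$
is closed. The set $Y$ is tame by Remark 2.1. Apply Lemma 2.3 with $\Lambda=\Omega$, $R=Y$, $\pi(x,y)=y$ and $G=\prod_iT_i$, and let $f=(f_i)$ be the resulting function.

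Theorem 3.2, with $\{f_i\}$ in place of $T_i$, gives a point of $\Sigma$ with $y=f(\omega)$. Lemma 2.3 then gives a point of $\Sigma$ with $y\in G(\omega)$, and this point solves (1). □

The case $m=1$ of Lemma 2.4 deserves a separate statement.

**COROLLARY 3.1.** *Every l.s.c. self-map of a tame set with nonempty closed convex values has a fixed point. In particular, this holds for every nonempty weakly compact convex subset of a Banach space, with the weak topology on both domain and range.*

The following constraint map is allowed in Theorems 3.2 and 3.3, but the selection methods described in Section 1 do not apply to it. The example adapts the known obstruction to weakly continuous retractions between balls of a nonseparable Hilbert space; see [24].

**EXAMPLE 3.1.** Let $\Gamma$ be uncountable, let $B$ be the closed unit ball of $\ell_2(\Gamma)$ with the weak topology, and let $X=B\times[0,1]$. Put
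$$D(u,t)=\begin{cases}\{(2u,1)\},&\|u\|\le\frac12\text{ and }t=0,\\ B\times\{1\},&\text{otherwise}.\end{cases}$$
The first case describes a closed set, so $D$ is l.s.c. Its values are closed and convex, and its fixed point set $B\times\{1\}$ is closed.

Suppose that $g\subseteq D$ is u.s.c. with nonempty values on a neighbourhood of $(0,0)$. Let $e_\alpha$ be the unit vectors. After discarding finitely many indices, the neighbourhood contains all the points $(e_\alpha/2,0)$ and $x_{\alpha\beta}=((e_\alpha+e_\beta)/2,0)$ with $\alpha\ne\beta$.

We have $g(e_\alpha/2,0)=\{(e_\alpha,1)\}$. So for each $\alpha$ there is a finite set $\Gamma_\alpha\ni\alpha$ such that $u_\alpha>3/4$ whenever $\beta\notin\Gamma_\alpha$ and $(u,1)\in g(x_{\alpha\beta})$. Take a countably infinite set $\Gamma'$ of indices. Choose $\beta\notin\bigcup_{\alpha\in\Gamma'}\Gamma_\alpha$, and then $\alpha\in\Gamma'\setminus\Gamma_\beta$. Every $(u,1)\in g(x_{\alpha\beta})$ satisfies $u_\alpha,u_\beta>3/4$, which contradicts $\|u\|\le1$.

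Thus no such $g$ exists. By Lemma 2.1, near $(0,0)$ the map $D$ also contains no l.s.c. map with nonempty closed convex values in a metrizable compact convex set.

We now show that some restriction on the sets is necessary. Let $\mathfrak c$ be the cardinality of the continuum.

**THEOREM 3.4.** *There is an l.s.c. map $D:X\to2^X$ with nonempty closed convex values and no fixed point in each of the following cases:*

(a) *$X=[0,1]^{\mathfrak c}$;*

(b) *$X$ is a suitable Corson compact convex subset of a locally convex space.*

*Proof.* (a) Let $U=[0,1]^{\mathbb N}$. Since $|U|=\mathfrak c$, there are infinite sets $N_p\subseteq\mathbb N$, $p\in U$, with pairwise finite intersections. After passing to infinite subsets, we may write $N_p=\{n_{p,1}<n_{p,2}<\cdots\}$ and assume that
$$|p_{n_{p,k}}-c_p|<\frac1{k+1}\qquad(k\ge1)$$
for some $c_p\in[0,1]$. Choose $d_p\in[0,1]\setminus\{c_p\}$.

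Put $h_k(s)=\max\{0,1-|s-k|\}$, so that $\sum_{k\ge1}h_k(s)=1$ for $s\ge1$. For $t\in[0,1]$, define a continuous affine function $\varphi_{p,t}:U\to[0,1]$ by
$$\varphi_{p,t}(u)=\begin{cases}\displaystyle\sum_{k\ge1}h_k\big(1/|t-c_p|\big)\,u_{n_{p,k}},&t\ne c_p,\\ d_p,&t=c_p.\end{cases}$$
If $t\ne c_p$, every $k$ with a nonzero coefficient satisfies $1/(k+1)<|t-c_p|$. Hence $|\varphi_{p,t}(p)-c_p|<|t-c_p|$. Together with $d_p\ne c_p$, this gives
$$\varphi_{p,t}(p)\ne t\qquad(p\in U,\ t\in[0,1]).\tag{7}$$

Let $X=U\times[0,1]^U$, which is the cube $[0,1]^{\mathfrak c}$. For $v\in[0,1]^U$, put
$$G(v)=\{(u',v')\in X:v'_p=\varphi_{p,v_p}(u')\text{ for all }p\in U\},$$
and let $D(u,v)=G(v)$. Each value is the graph of a continuous affine function on $U$, so it is nonempty, compact and convex. If $(u,v)$ were a fixed point, the coordinate $p=u$ would contradict (7).

It remains to prove that $G$ is l.s.c. Fix $(u',v')\in G(v)$. Take a basic neighbourhood of this point that involves the first $m$ coordinates of $u'$ and the coordinates of $v'$ in a finite set $\Pi\subseteq U$. Enlarge $m$ so that the sets $N_p\setminus\{1,\dots,m\}$, $p\in\Pi$, are pairwise disjoint. Define $u''\in U$ by
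$$u''_n=\begin{cases}d_p,&n>m\text{ and }n\in N_p\text{ for some }p\in\Pi\text{ with }v_p=c_p,\\ u'_n,&\text{otherwise}.\end{cases}$$

Let $p\in\Pi$. If $v_p=c_p$, then $\varphi_{p,t}(u'')=d_p=v'_p$ for all $t$ near $v_p$. If $v_p\ne c_p$, then $u''$ and $u'$ agree on $N_p$. In that case $\varphi_{p,t}(u'')=\varphi_{p,t}(u')\to v'_p$ as $t\to v_p$.

So for all $w$ near $v$, the point of $G(w)$ with first component $u''$ lies in the given neighbourhood. This proves (a).

(b) We use an adequate family of sets, a device of Talagrand [25]. Let $\rho$ be a compatible metric on $U$. A *chain* is a finite, possibly empty, sequence $(p_1,\dots,p_n)$ of distinct points of $U$ such that
$$\rho(p_k,p_l)<\rho(p_j,p_k)\qquad\text{whenever }j<k<l.$$
Let $K\subseteq[0,1]^U$ be the closed convex hull of the indicator functions of chains. Subsequences of chains are chains. Consequently the pointwise product $av$ belongs to $K$ whenever $a\in K$ and $v\in[0,1]^U$.

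We claim that for every $n\ge0$, each uncountable subset of $U$ contains a set $S$ of $2^n$ points of which no chain contains more than $n+1$. This is clear for $n=0$. For the inductive step, use two condensation points to find two uncountable subsets whose diameters are smaller than the distance between them. Choose $S'$ and $S''$ in them by the inductive hypothesis. A chain cannot contain two points of one of these sets followed by a point of the other. It therefore meets one of them in at most one point, and $S'\cup S''$ proves the claim for $n+1$.

For such a set $S$, every $a\in K$ satisfies $\sum_{p\in S}a_p\le n+1$. If $\{p:a_p>\varepsilon\}$ were uncountable for some $\varepsilon>0$, we would have $2^n\varepsilon\le n+1$ for all $n$. Hence every point of $K$ has countable support, and $X=U\times K\times K$ is a Corson compact convex set.

Let $\Theta(p)$ be the closed convex hull of the indicators of the chains ending at $p$. It is nonempty, and $a_p=1$ for all $a\in\Theta(p)$. A chain ending at $p$ can be extended by any $p'\ne p$ close enough to $p$. The indicator of the extended chain tends pointwise to that of the original chain as $p'\to p$. Therefore $\Theta:U\to2^K$ is l.s.c.

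With $G$ as in (a), define
$$D(u,a,v)=\{(u',a',av'):(u',v')\in G(v),\ a'\in\Theta(u)\}.$$
The values are nonempty compact convex subsets of $X$. The map is l.s.c., because $G$ and $\Theta$ are l.s.c. and multiplication is continuous. At a fixed point, the coordinate $p=u$ would satisfy $a_p=1$ and $v_p=\varphi_{p,v_p}(p)$, contrary to (7). □

*Remark 3.3.* Take $I$ and $Y$ to be singletons, $\Psi\equiv\{0\}$, $C\equiv[0,\infty)$, and $D$ as in Theorem 3.4. Then $P$ has empty values and $W$ is empty. All hypotheses of Theorems 3.2 and 3.3 hold except the tameness of $X$, and there is no solution. By (b), Theorems 3.1–3.3 and Corollary 3.1 all become false if fragmentability is deleted from Definition 2.1. We do not know whether the Corson condition can be deleted.

## 4. Applications

Let $\phi_i:\Omega\to Z_i$, and write $(x^i,z_i)$ for $x$ with its $i$th coordinate replaced by $z_i$. The generalized Debreu type equilibrium problem (G-Debreu VEP) of [2] asks for $\omega=(x,y)\in\bigcap_iW_i$ such that
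$$\phi_i((x^i,z_i),y)-\phi_i(x,y)\notin-\operatorname{int}C_i(x)\qquad(i\in I,\ z_i\in D_i(\omega)).$$

**THEOREM 4.1.** *For each $i\in I$, let $X_i$ and $Y_i$ be nonempty weakly compact convex subsets of Banach spaces, with their weak topologies. Let $D_i$ and $T_i$ be l.s.c. with nonempty closed convex values. Assume that*

(i) *each $C_i(x)$ is a closed convex cone, different from $Z_i$, with nonempty interior, and $\{(x,w):w\in-\operatorname{int}C_i(x)\}$ is open in $X\times Z_i$;*

(ii) *each $\phi_i$ is continuous;*

(iii) *for all $i$ and $(x,y)$, the function $h(z)=\phi_i((x^i,z),y)$ satisfies*
$$h(tz+(1-t)z')\in\operatorname{co}\{h(z),h(z')\}-C_i(x)\qquad(z,z'\in X_i,\ t\in[0,1]);$$

(iv) *either all $W_i$ are closed, or $I$ is countable and all the sets $\{\omega:x_i\in D_i(\omega)\}$ are closed.*

*Then the (G-Debreu VEP) has a solution.*

*Proof.* The problem is (1) with
$$P_i(\omega)=\{z\in X_i:\phi_i((x^i,z),y)-\phi_i(x,y)\in-\operatorname{int}C_i(x)\}.$$
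By (i) and (ii), $P_i$ has an open graph. Its values are convex by (iii), since $\operatorname{int}C_i(x)$ is convex and $\operatorname{int}C_i(x)+C_i(x)\subseteq\operatorname{int}C_i(x)$. As $C_i(x)\ne Z_i$, we have $0\notin\operatorname{int}C_i(x)$, so $x_i\notin P_i(\omega)=\operatorname{co}P_i(\omega)$.

The sets $X_i$ and $Y_i$ are tame by Remark 2.1. Apply Theorem 3.2 in the first case of (iv) and Theorem 3.3 in the second. □

*Remark 4.1.* The constraints in [2, Theorem 4.1] are subject to Remark 1.1. In Theorem 4.1, the feasibility of a player's strategy may depend on the other players. The Banach spaces need not be separable, and the constraint maps need not be u.s.c.
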